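# Buffer Management with Class Segregation in Networks of QoS Switches: The Exact Ratio of GREEDY and When Diligent Algorithms Can Beat It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a switch with one queue for each of $m$ packet values $0<v_1<\cdots<v_m$, where $v_i/v_{i+1}\le r<1$. Itoh and Yoshimoto [arXiv:1304.3172] showed that the algorithm GREEDY is $(1+r)$-competitive whatever the queue sizes are. We determine how far this guarantee extends to a network of such switches, where each class has one fixed route and any two routes share at most one subpath. We find the exact worst-case ratio of GREEDY for every list of values. In terms of $r$, it is $(1-r)/(1-2r)$ for $r<1/2$ and is unbounded for $r\ge 1/2$. We then prove a lower bound for all diligent (work-conserving) online algorithms, even randomized ones that see the whole network. In the worst case over networks and values, GREEDY is optimal among these algorithms if and only if $r\le 1/3$. For every $r$, their optimal ratio is $\Theta(1/(1-r))$.

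**Key Words:** Online Algorithms, Competitive Ratio, Buffer Management, Class Segregation, Packet Networks, Congestion Collapse.

## 1 Introduction

A switch that supports Quality of Service (QoS) often stores each class of traffic in its own queue and serves the most valuable nonempty queue. This rule is known as strict priority, or GREEDY. Competitive analysis gives it a strong justification. If consecutive packet values are well separated, then GREEDY earns almost as much as an offline optimum, regardless of the number and the sizes of the queues [2, 9].

This justification concerns one switch. A packet normally passes through several switches, and it is useful only if it survives all of them. A packet that is dropped late may already have displaced other packets. It is therefore natural to ask whether separated values still give a guarantee independent of the system, and whether another scheduling rule gives a better one.

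### 1.1 Multi-Queue Buffer Management in Networks

For integers $a,b$, let $[a,b]$ be the set of integers $i$ with $a\le i\le b$. There are $m$ *classes*, and a packet of class $j$ has value $v_j$, where $0<v_1<\cdots<v_m$. For $0<r<1$, the values are *$r$-separated* if $v_i\le rv_{i+1}$ for all $i\in[1,m-1]$.

A *network* consists of

- a directed graph, whose edges are called *links*;
- a directed path $P_j$ for each class $j$, called its *route*;
- a queue $Q_{e,j}$ of size $B_{e,j}\ge1$ for each class $j$ and each link $e$ of $P_j$.

Throughout the paper, we assume that **the common links of any two routes, if there are any, form a single subpath**. This holds, for example, for unique shortest paths in an undirected graph with full-duplex edges. A network is *leveled* if its links can be given integer levels that increase by one along every route. Directed lines and trees directed toward a root are leveled.

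Packets of class $j$ arrive at the first queue of $P_j$ at nonintegral times. At each integral time, each link may send one packet from one of its queues. A packet sent at time $t$ arrives at the next queue of its route during the slot $(t,t+1)$. If there is no next queue, the packet is *delivered*. A packet that arrives at a full queue is rejected, and stored packets are not preempted. The *benefit* of an algorithm is the total value of the delivered packets. A network with one link is exactly the model of [9].

An algorithm is *diligent* if every queue accepts an arriving packet whenever it has room, and every link sends a packet whenever it holds one. The papers [2, 9] consider only diligent algorithms, which loses nothing for one switch. In a network, diligence is a real restriction. As in [1], we compare diligent online algorithms with an unrestricted offline optimum.

### 1.2 Main Results

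Let GREEDY run at every link, and define

$$\Gamma=\max_{k\in[1,m]}\frac{v_k+\sum_{j<k}2^{k-j-1}v_j}{v_k},\qquad \Lambda=\max_{k\in[1,m]}\frac{v_1+\cdots+v_k}{v_k},\qquad g(x)=\frac{1-x}{1-2x}.$$

**The ratio of GREEDY.** For every list of values, the supremum over networks of the competitive ratio of GREEDY is exactly $\Gamma$ (Theorems 3.1 and 4.1). For $r$-separated values,

$$\Gamma\le 1+r+2r^2+4r^3+\cdots+2^{m-2}r^{m-1},$$

with equality for $v_i=r^{-i}$. As $m$ grows, this tends to $g(r)$ for $r<1/2$. It grows linearly for $r=1/2$ and exponentially for $r>1/2$. For instance, with the values $1,2,4,\ldots,2^{m-1}$, GREEDY is $3/2$-competitive on one switch, but its worst-case ratio on networks is $(m+1)/2$.

**The limit of improvement.** Let $c(r)$ be the supremum, over all $m$, all $r$-separated values and all networks, of the best competitive ratio of a randomized diligent online algorithm. Our main lower bound (Theorem 4.2) shows that

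$$c(r)=\frac{1-r}{1-2r}\qquad\text{for } r\le\frac13.$$

In this range, neither randomization nor a global view of the network allows a diligent algorithm to improve on the guarantee of GREEDY. The threshold $1/3$ is sharp, since for every larger $r$ a random priority order has a strictly better guarantee (Theorem 3.2).

**Leveled networks.** For every list of values, the worst-case ratio of GREEDY on leveled networks is $\Lambda$, and no diligent algorithm has a smaller one (Theorems 3.1 and 4.1).

*Table 1: Worst-case ratios for $r$-separated values*

| Networks | GREEDY | Best randomized diligent algorithm |
|---|---|---|
| leveled | $1/(1-r)$ | $1/(1-r)$ |
| general, $r\le 1/3$ | $g(r)$ | $g(r)$ |
| general, $1/3<r<1/2$ | $g(r)$ | at least $2$, at most $4r/(1-r)<g(r)$ |
| general, $r\ge1/2$ | unbounded | at least $1/(1-r)$, at most $4r/(1-r)$ |

The upper bounds hold for arbitrary queue sizes. The lower bounds hold on acyclic networks in which all queues have any prescribed common size. We do not determine $c(r)$ exactly for $r>1/3$, and our lower bounds do not cover nondiligent online algorithms.

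### 1.3 Related Works

Al-Bawani and Souza [2] introduced class segregation. They proved the bound $1+r$ for equal queue sizes, and a lower bound of $2-v_m/\sum_i v_i$ for deterministic algorithms. Kawahara, Kobayashi and Maeda [10] found the exact ratio of GREEDY for equal sizes. Itoh and Yoshimoto [9] proved that $1+r$ holds, and is tight for GREEDY, for arbitrary sizes. All of these results concern one switch.

Aiello et al. [1] initiated the competitive analysis of throughput in networks with bounded buffers. In their model, packets have unit value and the packets waiting for a link share one buffer. Work-conserving protocols then have ratio $\Omega(\sqrt h)$ on a line of $h$ nodes, which is nearly tight [4]. Kesselman et al. [11] studied valued packets in networks of merging FIFO buffers, with bounds that depend on a parameter of the network. These are the closest network results that we know of. From this line of work we take the idea that the optimum stores packets upstream while a work-conserving algorithm pushes them into a bottleneck. Our bounds depend only on the packet values.

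The waste caused by packets that are dropped later is known as congestion collapse from undelivered packets [7]. Random priorities were used against such waste by Emek et al. [6]. Our two random orders follow the alteration method [3] and the classify-and-randomly-select method [5]. The conflicts in our bad sequence for GREEDY form a binomial tree, as in the classical example for first-fit coloring [8]. The randomized lower bound uses Yao's averaging argument [12].

## 2 Preliminaries

### 2.1 Notations and Terminologies

An input $\sigma$ is a finite sequence of packet arrivals at the first queues of the routes. We write $\mathrm{ALG}(\sigma)$ for the benefit of an algorithm ALG and $\mathrm{OPT}(\sigma)$ for the largest possible benefit.

An online algorithm may know the network and the past of all queues, but it does not know future arrivals. It is *$c$-competitive* if $\mathrm{OPT}(\sigma)\le c\cdot\mathbf E[\mathrm{ALG}(\sigma)]$ for every fixed $\sigma$. A randomized algorithm is diligent if it is diligent for every outcome of its random bits.

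For $H\subseteq[1,m]$, let $\mathrm{GREEDY}_H$ be the diligent algorithm that uses the following priority order at every link. Classes in $H$ precede classes outside $H$, and within each of these two sets, larger values come first. Thus $\mathrm{GREEDY}=\mathrm{GREEDY}_{[1,m]}$.

Fix $\sigma$. The *reference queue* of class $j$ is an isolated queue with the same size and the same arrivals as the first queue of $P_j$. It accepts whenever it has room, and it sends at every integral time at which it is nonempty. Let $S_j$ be the set of times at which it sends, and let $N_j=|S_j|$. Note that $N_j$ does not depend on any algorithm.

### 2.2 Overview for GREEDY

On one switch, the key lemma of [9] says in effect that each packet sent by GREEDY accounts for at most one lost packet of lower value. Two things change in a network. First, a packet can displace one packet of *every* lower class. Second, it can do so even if it is never delivered. The first effect gives $\Lambda$, and the second gives the powers of two in $\Gamma$.

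To improve on GREEDY, an algorithm would like to stop the packets that are going to be lost anyway. In our lower bound, the classes arrive one after another in increasing order of value, and each class reveals one more bit of a random time shift. The fate of a packet depends on bits that are still hidden when it meets the lower classes. For $r\le1/3$, the packet is so likely to survive that stopping it does not pay.

## 3 Upper Bounds

In this section, we prove the following two theorems for arbitrary queue sizes.

**Theorem 3.1:** *GREEDY is $\Gamma$-competitive on every network, and $\Lambda$-competitive on every leveled network.*

**Theorem 3.2:** *Let the values be $r$-separated, and let $H$ be drawn once, before the first arrival. The following hold on every network.*

1. *Let $r\ge1/3$. If $H$ contains each class independently with probability $(1-r)/(2r)$, then $\mathrm{GREEDY}_H$ is $4r/(1-r)$-competitive.*
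2. *Let $d\ge1$ be an integer with $r^d<1/2$. If $H$ consists of the classes in a uniformly random residue class modulo $d$, then $\mathrm{GREEDY}_H$ is $d\,g(r^d)$-competitive.*

Both theorems follow from one lemma.

**Lemma 3.1:** *Fix $\sigma$ and $H$, and let $A_j$ be the number of packets of class $j$ delivered by $\mathrm{GREEDY}_H$.*

1. *$\mathrm{OPT}(\sigma)\le\sum_j v_jN_j$.*
2. *For each $j\in H$, we have $N_j-A_j\le\sum_{k\in H,\,k>j}N_k$.*
3. *If the network is leveled and $H=[1,m]$, then $N_j-A_j\le\sum_{k>j}A_k$ for each $j$.*

**Proof of Theorem 3.1:** Let $H=[1,m]$ and $R_j=\sum_{k\ge j}N_k$, with $R_{m+1}=0$. Lemma 3.1(2) gives $R_j\le A_j+2R_{j+1}$. By downward induction, $R_j\le\sum_{k\ge j}2^{k-j}A_k$. Hence

$$N_j\le A_j+R_{j+1}\le A_j+\sum_{k>j}2^{k-j-1}A_k.$$

By Lemma 3.1(1),

$$\mathrm{OPT}(\sigma)\le\sum_k A_k\Big(v_k+\sum_{j<k}2^{k-j-1}v_j\Big)\le\Gamma\cdot\mathrm{GREEDY}(\sigma).$$

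On a leveled network, Lemma 3.1(3) gives $\mathrm{OPT}(\sigma)\le\sum_kA_k(v_1+\cdots+v_k)\le\Lambda\cdot\mathrm{GREEDY}(\sigma)$. ∎

**Proof of Theorem 3.2:** Multiply the inequality of Lemma 3.1(2) by $v_j$ and sum over $j\in H$. This gives

$$\mathrm{GREEDY}_H(\sigma)\ge\sum_{k\in H}N_k\Big(v_k-\sum_{j\in H,\,j<k}v_j\Big).$$

In case (1), let $p=(1-r)/(2r)\le1$. The expected coefficient of $N_k$ is at least

$$v_k\Big(p-p^2\frac r{1-r}\Big)=v_k\,\frac{1-r}{4r}.$$

In case (2), it is at least

$$\frac{v_k}d\Big(1-\frac{r^d}{1-r^d}\Big)=\frac{v_k}{d\,g(r^d)}.$$

In both cases, Lemma 3.1(1) completes the proof. ∎

### 3.1 Proof of Lemma 3.1

We use the following claims, which are proved in Section 3.2.

**Claim 3.1:** *No algorithm sends more than $N_j$ packets of class $j$ over any one link.*

**Claim 3.2:** *Under a diligent algorithm, the first queue of $P_j$ is nonempty just before each time in $S_j$. Moreover, if class $j$ is sent over a link at time $t$, and $e$ is the next link of $P_j$, then $Q_{e,j}$ is nonempty just before time $t+1$.*

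Part (1) is Claim 3.1 applied to the last link of each route.

For part (2), fix $j\in H$ and let $e_1,\ldots,e_h$ be the links of $P_j$ in order. For $t\in S_j$, the *track* of $t$ is the sequence of link-time pairs

$$(e_1,t),\ (e_2,t+1),\ \ldots,\ (e_h,t+h-1).$$

There are $N_j$ tracks, and they are pairwise disjoint. A track is *blocked* if $\mathrm{GREEDY}_H$ sends a class $k\in H$ with $k>j$ at one of its pairs.

On a track that is not blocked, Claim 3.2 and induction show that class $j$ is sent at every pair. In particular, a packet of class $j$ is delivered at the last pair. Thus at least $N_j-A_j$ tracks are blocked.

Assign each blocked track to the largest class $k\in H$ that is sent on it, so that $k>j$. Let $f_k$ be the last link of the common subpath of $P_j$ and $P_k$. Suppose that class $k$ is sent at a pair $(e,t')$ of the track with $e\ne f_k$. Then both routes continue with the same link $e'$, and $Q_{e',k}$ is nonempty just before time $t'+1$ by Claim 3.2. The class sent at $(e',t'+1)$ is therefore in $H$ and is at least $k$. By maximality, it is $k$.

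Repeating this argument, we see that class $k$ is sent at the pair of the track whose link is $f_k$. Since the tracks are disjoint, Claim 3.1 shows that at most $N_k$ of them are assigned to $k$. This proves part (2).

For part (3), define the *phase* of a pair $(e,t)$ to be $t$ minus the level of $e$. All pairs of a track have the same phase, and different tracks of class $j$ have different phases. Given a blocked track, let $k>j$ be the largest class sent anywhere in the network in its phase. The preceding argument now applies along the rest of $P_k$, and it shows that a packet of class $k$ is delivered in this phase. So there are at most $\sum_{k>j}A_k$ blocked tracks. ∎

### 3.2 Proofs of Claims

#### 3.2.1 Proof of Claim 3.1

It suffices to consider the first queue of $P_j$. Let $B$ be its size, and let $a$ and $s$ be the numbers of packets that it has accepted and sent so far. Let $a^\circ$ and $s^\circ$ be the same numbers for the reference queue. We show by induction on events that $a\le a^\circ$ and $s\le s^\circ$.

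At an arrival, $a$ becomes at most $\min\{a+1,s+B\}$, while $a^\circ$ becomes exactly $\min\{a^\circ+1,s^\circ+B\}$. At an integral time, $s$ becomes at most $\min\{s+1,a\}$, while $s^\circ$ becomes exactly $\min\{s^\circ+1,a^\circ\}$. Both inequalities are preserved, so $s\le N_j$ at all times. ∎

#### 3.2.2 Proof of Claim 3.2

Let $b$ and $b^\circ$ be the lengths of the first queue and the reference queue, and let $B$ be their size. An arrival applies the map $x\mapsto\min\{x+1,B\}$ to both lengths. At an integral time, $b^\circ$ becomes $\max\{b^\circ-1,0\}$ and $b$ becomes at least $\max\{b-1,0\}$. Hence $b\ge b^\circ$ always holds, which gives the first statement.

For the second statement, $Q_{e,j}$ either accepts the arriving packet or is full. ∎

## 4 Lower Bounds

In this section, we prove the following two theorems. Fix any integer $B\ge1$ and any $\varepsilon>0$. The networks in both theorems are acyclic, and all their queues have size $B$.

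**Theorem 4.1:** *For any values $0<v_1<\cdots<v_m$, the following hold.*

1. *There is a network on which the competitive ratio of GREEDY is at least $\Gamma-\varepsilon$.*
2. *There is a leveled network on which the competitive ratio of every randomized diligent algorithm is at least $\Lambda-\varepsilon$.*

**Theorem 4.2:** *Let $0<r<1$, and let $d\ge1$ be an integer with $r^d\le1/3$. There are an integer $m$ and a network with values $v_i=r^{-i}$, $i\in[1,m]$, on which every randomized diligent online algorithm has competitive ratio at least*

$$(1+r+\cdots+r^{d-1})\,g(r^d)-\varepsilon.$$

Together with Section 3, these theorems give the following.

**Corollary 4.1:** *For $r\le1/3$, we have $c(r)=g(r)$, and GREEDY attains this bound. For $r>1/3$,*

$$\max\Big\{2,\frac1{1-r}\Big\}\le c(r)\le\frac{4r}{1-r},$$

*and $c(r)$ is strictly less than the worst-case ratio of GREEDY for $r$-separated values. As $r\to1$,*

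$$\frac43-o(1)\le(1-r)\,c(r)\le3\ln2+o(1).$$

**Proof:** The first statement follows from Theorem 3.1 and Theorem 4.2 with $d=1$.

Let $r>1/3$. Since $c$ is nondecreasing, $c(r)\ge c(1/3)=2$. Theorem 4.1(2) with $v_i=r^{-i}$ and $m\to\infty$ gives $c(r)\ge1/(1-r)$. The upper bound is Theorem 3.2(1). By Theorem 4.1(1), the worst-case ratio of GREEDY is infinite for $r\ge1/2$. For $1/3<r<1/2$ it is $g(r)$, and

$$g(r)-\frac{4r}{1-r}=\frac{(3r-1)^2}{(1-r)(1-2r)}>0.$$

For the last statement, apply Theorem 4.2 with the least $d$ such that $r^d\le1/3$, and Theorem 3.2(2) with the least $d$ such that $r^d\le1/4$. ∎

### 4.1 The Network and the Sequences

One construction serves for both theorems. Its parameters are positive integers $M,d,n$, and it has $m=Md$ classes. For $k\in[1,M]$, *group* $k$ consists of the classes in $[(k-1)d+1,kd]$. Let

$$w_k=v_{kd},\qquad W_k=\sum_{j<k}w_j,\qquad Y=2^M,\qquad D=2Yn,\qquad L=M+2.$$

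The reader may keep in mind the case $d=1$, in which a group is a single class.

**The network.** Take vertex-disjoint links $x_{j,k}$ for $0\le j<k\le M$, and call them *junctions*. For $k\in[1,M]$, *trunk* $k$ is a path through the $M$ junctions

$$x_{0,k},\ x_{1,k},\ \ldots,\ x_{k-1,k},\ x_{k,k+1},\ \ldots,\ x_{k,M}$$

in this order. It starts with the first of them and ends with the last. Thus a trunk meets all lower trunks before it meets any higher trunk. To fix the distances, put

$$\tau_k(x_{j,k})=(kL+j)D\quad(0\le j<k),\qquad \tau_k(x_{k,\ell})=(\ell L+k)D-2^{\ell-1}n\quad(k<\ell\le M).\tag{1}$$

Since $2^{\ell-1}n\le D/4$, the number $\tau_k$ increases by at least $D$ from each junction of trunk $k$ to the next. Join consecutive junctions by new paths, with lengths chosen so that $\tau_k$ extends to a function that increases by exactly one from each link of trunk $k$ to the next.

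The route of a class in group $k$ is a private path of $D$ links, called its *feeder*, followed by trunk $k$. Two routes of the same group share exactly their trunk. Two routes of groups $j<k$ share exactly the link $x_{j,k}$. So the assumption of Section 1.1 holds. The network is acyclic, because every trunk visits the junctions $x_{j,k}$ in increasing lexicographic order of $(k,j)$.

**The sequences.** For an integer $y$, let $I_y=[ny,ny+n-1]$. A *train* is a pair $(k,y)$ with $k\in[1,M]$ and $y\in[-Y,Y-1]$. It stands for the following arrivals: for each class of group $k$ and each $t\in I_y$, one packet arrives in the slot that ends at time $(kL-1)D+t$.

For a set $\mathcal T$ of trains, let $\sigma_{\mathcal T}$ consist of all their arrivals. The offline algorithm ADV of Appendix B delivers every packet, so

$$\mathrm{OPT}(\sigma_{\mathcal T})=n\sum_{(k,y)\in\mathcal T}\ \sum_{i\text{ in group }k}v_i.\tag{2}$$

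For $j<k$, we call the train $(k,y)$ a *parent* of the train $(j,y+2^{k-1})$. By (1), these two trains are due at $x_{j,k}$ at the same $n$ times:

$$\tau_k(x_{j,k})+I_y=\tau_j(x_{j,k})+I_{y+2^{k-1}}.\tag{3}$$

A train of $\mathcal T$ is a *root* if it has no parent in $\mathcal T$.

Consider a run of a diligent algorithm on $\sigma_{\mathcal T}$. For a link $e$ of trunk $k$ and an interval $I$ of integers, let $F_k(e,I)$ be the number of packets of group $k$ sent over $e$ at times in $\tau_k(e)+I$. Define

$$z(k,y)=F_k(x_{k-1,k},I_y)\in[0,n].$$

This measures how much of the train $(k,y)$ is left after it has met all lower groups.

**Lemma 4.1:** *There is a constant $C$, independent of $n$, such that for every $\mathcal T$ and every run of a diligent algorithm ALG,*

$$\mathrm{ALG}(\sigma_{\mathcal T})\le\sum_{\text{roots }(k,y)}w_k\,z(k,y)+\sum_{(k,y)\in\mathcal T}W_k\big(n-z(k,y)\big)+C.$$

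We prove Lemma 4.1 in Section 4.4, after deriving the theorems from it.

### 4.2 Proof of Theorem 4.1

In each part, let $k^*$ attain the maximum that defines $\Gamma$ or $\Lambda$, respectively. We apply the construction to the classes $1,\ldots,k^*$. Every other class gets a private link as its route and receives no packets.

(1) Let $d=1$ and $M=k^*$. For $J\subseteq[1,M]$, let $y(J)=\sum_{i\in J}2^{i-1}<Y$. Take

$$\mathcal T=\{(M,0)\}\cup\{(j,y(J)):\ j\in[1,M-1],\ J\subseteq[j+1,M],\ M\in J\}.$$

Appendix A shows an example. There are $2^{M-j-1}$ trains of each class $j<M$. By (2),

$$\mathrm{OPT}(\sigma_{\mathcal T})=n\Big(v_M+\sum_{j<M}2^{M-j-1}v_j\Big)=\Gamma nv_M.$$

If $k=\min J$, then $(k,y(J\setminus\{k\}))$ belongs to $\mathcal T$ and is a parent of $(j,y(J))$. Hence $(M,0)$ is the only root.

Class $k$ is the highest class on every link of its route up to and including $x_{k-1,k}$, and it receives at most one packet per slot. So GREEDY forwards its packets over these links without delay, and $z(k,y)=n$ for all $(k,y)\in\mathcal T$. Lemma 4.1 gives $\mathrm{GREEDY}(\sigma_{\mathcal T})\le nv_M+C$. The statement follows for large $n$.

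(2) Let $M=1$, $d=k^*$ and $\mathcal T=\{(1,0)\}$. The construction consists of $k^*$ feeders that end in one link, so it is leveled. By (2), the optimum is $\Lambda nv_{k^*}$. By Lemma 4.1, every diligent run earns at most $nv_{k^*}+C$. Again take $n$ large. ∎

### 4.3 Proof of Theorem 4.2

Let $q=r^d\le1/3$, $\rho=q/(1-q)\le1/2$ and $\gamma=1+r+\cdots+r^{d-1}$. Then

$$w_k=q^{-k},\qquad W_k\le\rho w_k,\qquad 1-\rho=1/g(q),$$

and the values of group $k$ sum to $\gamma w_k$.

Choose $\xi$ uniformly from $[0,Y-1]$. Independently, choose $K\in[1,M]$ with $\Pr[K\ge k]=(2q)^{k-1}$ for $k\in[1,M]$. Let

$$\mathcal T=\{(k,y):\ k\in[1,K],\ \ y\in[-2^k,Y-1],\ \ y\equiv\xi\pmod{2^k}\}.$$

Fix a randomized diligent online algorithm ALG. The following claim is proved in Section 4.5.

**Claim 4.1:** *Fix $k\in[1,M]$ and $y\in[-2^k,Y-1]$, and condition on $(k,y)\in\mathcal T$. Then the event that $(k,y)$ is a root is independent of $z(k,y)$, and its probability is*

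$$\pi_k=1-\sum_{i=1}^{M-k}q^i=1-\rho+\rho q^{M-k}.$$

Since $\rho\le1/2$, we have $W_k\le\rho w_k\le\pi_kw_k$. This is the step at which the threshold $1/3$ arises.

Let $\bar z=\mathbf E[z(k,y)\mid(k,y)\in\mathcal T]$. By Claim 4.1, the conditional expected contribution of $(k,y)$ to the two sums in Lemma 4.1 is

$$\pi_kw_k\bar z+W_k(n-\bar z)\le\pi_kw_kn.\tag{4}$$

If $K\ge k$, then group $k$ has exactly $Y/2^k+1$ trains. Let $u_k$ be $w_k$ times the expected number of trains of group $k$, and let $u=\sum_ku_k$. Then

$$u_k=q^{-k}(2q)^{k-1}\Big(\frac Y{2^k}+1\Big)=\frac{Y+2^k}{2q}.$$

Each $u_k$ lies between $Y/(2q)$ and $Y/q$, so $u_k\le2u/M$. Summing (4) over all trains, and using $\rho/(1-q)\le1$, we obtain

$$\mathbf E[\mathrm{ALG}(\sigma_{\mathcal T})]\le n\sum_{k=1}^M\pi_ku_k+C\le nu\Big(1-\rho+\frac2M\Big)+C.$$

On the other hand, (2) gives $\mathbf E[\mathrm{OPT}(\sigma_{\mathcal T})]=\gamma nu$. If ALG is $c$-competitive, then averaging over $\mathcal T$ yields

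$$c\ge\frac{\gamma}{1-\rho+2/M+C/(nu)}.$$

Neither $C$ nor $u$ depends on $n$ or on ALG. Choosing first $M$ and then $n$ large makes the right-hand side at least $\gamma g(q)-\varepsilon$. ∎

### 4.4 Proof of Lemma 4.1

We need the fact that a diligent algorithm can delay only a few packets. It is proved in Section 4.5.

**Claim 4.2:** *Let $I$ be a finite or infinite interval of integers, and let $e'$ be a link of trunk $k$.*

1. *If $e$ equals or precedes $e'$ on trunk $k$, then $F_k(e',I)\le F_k(e,I)+mB$.*
2. *If $I$ is disjoint from $I_y$ for all $(k,y)\in\mathcal T$, then $F_k(e',I)\le mB$.*

Partition the integers into $I_{-Y},\ldots,I_{Y-1}$ and two infinite intervals. Let $f$ be the last link of trunk $j$. The number of delivered packets of group $j$ is the sum of $F_j(f,I)$ over these $2Y+2$ intervals, and each such packet has value at most $w_j$. There are three cases.

(a) The interval $I$ is not of the form $I_{y'}$ with $(j,y')\in\mathcal T$. Then $F_j(f,I)\le mB$ by Claim 4.2(2).

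(b) $I=I_{y'}$, where $(j,y')$ is a root. Then $F_j(f,I)\le z(j,y')+mB$ by Claim 4.2(1).

(c) $I=I_{y'}$, where $(j,y')\in\mathcal T$ has a parent $(k,y)\in\mathcal T$. The link $x_{j,k}$ sends at most one packet at a time, so (3) gives

$$F_j(x_{j,k},I_{y'})+F_k(x_{j,k},I_y)\le n.$$

On trunk $k$, the link $x_{j,k}$ equals or precedes $x_{k-1,k}$. Hence $F_k(x_{j,k},I_y)\ge z(k,y)-mB$ by Claim 4.2(1). Applying the same claim to trunk $j$, we get

$$F_j(f,I)\le n-z(k,y)+2mB.$$

A train is a parent of at most one train in each lower group, and $n-z(k,y)\ge0$. Multiplying these bounds by $w_j$ and summing over all groups and intervals proves the lemma with $C=2mB\cdot M(2Y+2)\,w_M$. ∎

### 4.5 Proofs of Claims

#### 4.5.1 Proof of Claim 4.1

The condition $(k,y)\in\mathcal T$ means that $K\ge k$ and $\xi\equiv y\pmod{2^k}$. It therefore determines all trains of the groups $1,\ldots,k$.

The number $z(k,y)$ is determined by time $(kL+k-1)D+D/2<(kL+M)D$. Every packet of a higher group arrives after time

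$$((k+1)L-1)D-D/2-1>(kL+M)D.$$

Since ALG is online, under our condition $z(k,y)$ is a function of the random bits of ALG alone. Whether $(k,y)$ is a root depends only on $(K,\xi)$. This proves the independence.

The possible parents of $(k,y)$ are $(\ell,y-2^{\ell-1})$ for $\ell\in[k+1,M]$. Since $y\ge-2^k\ge-2^{\ell-1}$, we have $y-2^{\ell-1}\in[-2^\ell,Y-1]$. So this parent is in $\mathcal T$ if and only if

$$K\ge\ell\qquad\text{and}\qquad y-\xi\equiv2^{\ell-1}\pmod{2^\ell}.$$

The conditional probability of this event is $(2q)^{\ell-k}\cdot2^{-(\ell-k)}=q^{\ell-k}$. The congruence says that $2^{\ell-1}$ is the largest power of two dividing $y-\xi$. Hence the events for different $\ell$ are disjoint, and the formula for $\pi_k$ follows. ∎

#### 4.5.2 Proof of Claim 4.2

A link that is not a junction receives at most one packet per slot. A diligent algorithm sends this packet at the end of the slot, so no packet is left waiting there. At a junction, at most $dB$ packets of group $k$ can be left waiting.

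Let $e^+$ be the successor of $e$ on trunk $k$. Consider a packet counted by $F_k(e^+,I)$ but not by $F_k(e,I)$. It was sent over $e$ before the times $\tau_k(e)+I$. So $I$ has a least element $t_0$, and the packet was left waiting at $e^+$ at time $\tau_k(e^+)+t_0-1$. Therefore $F_k(e^+,I)-F_k(e,I)$ is at most $dB$ if $e^+$ is a junction, and at most $0$ otherwise. A trunk has $M$ junctions and $Md=m$, which proves (1).

Packets cross their feeders without delay. Hence those of train $(k,y)$ reach $x_{0,k}$ in the slots that end at the times $\tau_k(x_{0,k})+I_y$. Under the assumption of (2), $F_k(x_{0,k},I)$ counts only packets that were already waiting, so it is at most $dB$. The other $M-1$ junctions add at most $(M-1)dB$, which proves (2). ∎

## A Behavior of GREEDY

The following table lists, in order of time, the conflicts in the sequence of Theorem 4.1(1) for the values $1,2,4,8$. Each losing train is rejected except for $O(1)$ packets.

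| Junction | Trains sent | Trains lost |
|---|---|---|
| $x_{1,2}$ | $(2,8),\ (2,12)$ | $(1,10),\ (1,14)$ |
| $x_{1,3}$ | $(3,8)$ | $(1,12)$ |
| $x_{2,3}$ | $(3,8)$ | $(2,12)$ |
| $x_{1,4}$ | $(4,0)$ | $(1,8)$ |
| $x_{2,4}$ | $(4,0)$ | $(2,8)$ |
| $x_{3,4}$ | $(4,0)$ | $(3,8)$ |

GREEDY earns $8n+O(1)$, while the eight trains have total value $20n$. The ratio tends to $\Gamma=5/2$.

## B Behavior of ADV

In any sequence $\sigma_{\mathcal T}$, each class receives at most $2Yn=D$ packets, and at most one in each slot. ADV forwards the $i$th packet of a class without delay until it reaches the $i$th queue from the end of its feeder, and holds it there. Later packets stop earlier on the feeder, so no queue ever has to hold two packets.

After all packets have stopped, ADV moves them to their destinations one at a time, taking the packets of each class in order of arrival. No packet is rejected, which proves (2).
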